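\documentclass[aps,pra]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\rbf}{\mathbf{r}}
\newcommand{\Rbf}{\mathbf{R}}
\newcommand{\Vbf}{\mathbf{V}}
\newcommand{\Obf}{\boldsymbol{\Omega}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\var}{{\rm var}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Collective and local errors in qubit mixed state estimation from posterior variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the asymptotic laws of Bagan, Baig, Mu\~noz-Tapia and Rodriguez for the estimation of a mixed qubit from $N$ copies, with all their constants. For the best collective measurement the posterior is a Dirichlet distribution, and the error $(3/4+4/(3\pi))/N$ is read off from its mean. For fixed local measurements on equatorial states, everything reduces to estimating a positive number from its square plus Gaussian noise. This gives the $N^{-1/4}$ law of plain tomography and the $N^{-3/4}$ laws of maximum likelihood and of the optimal guess.
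\end{abstract}

\maketitle

\section{Introduction}

An experiment that prepares a quantum state has only a finite number, $N$, of copies with which to find out what it has prepared. The accuracy it can reach depends on whether the copies are measured together or one at a time. For pure qubits the ultimate limit is classical work~\cite{holevo,mp}. For mixed qubits the best collective measurement was found by Vidal, Latorre, Pascual and Tarrach~\cite{vidal}. Bagan, Baig, Mu\~noz-Tapia and Rodriguez~\cite{bbmr} then obtained its error for the Bures prior, which is of order $1/N$. They also found that two fixed local measurements on equatorial states give at best $N^{-3/4}$. Their paper reports the constants and omits the asymptotic calculations.

The collective law was later derived for general isotropic priors~\cite{full}. That derivation optimizes the measurement with Wigner matrices and then expands a sum over all spins, weighted by their multiplicities, to next-to-leading order. Closed expressions for the Bures prior at finite $N$ are given there too. Another route to the lower bound combines the Holevo and van Trees inequalities~\cite{gill}. The exponent $3/4$ was explained by a scaling argument in~\cite{separable}, which traces it to a shell of almost pure states (see also~\cite{mahler}). We know of no complete published proof of the local laws with their constants.

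Here we prove both the collective and the local laws by treating the error as a posterior variance. In the collective case the Bures prior is conjugate to the optimal measurement. A single Dirichlet integral then gives the variance for each outcome, and we need neither the multiplicities nor any sum over spins. In the local case we first isolate the one coordinate that matters. After this only leading-order limits are required, and second moments control the remainders. The tools are textbook ones: the Wigner--Eckart theorem, Stirling's formula, the de Moivre--Laplace theorem and Pinsker's inequality.

\section{Bures Geometry}

Write a qubit state as $\rho=(1+\vec r\cdot\vec\sigma)/2$, with $r=|\vec r|$, and associate with it the unit vector
\begin{equation}
\rbf=(t,\vec r),\qquad t=\sqrt{1-r^2}=2\sqrt{\det\rho}.
\end{equation}
Let a guess $\rho_g$ correspond in the same way to $\Rbf=(R_0,\vec R)$. The fidelity $f=\big(\tr\sqrt{\rho_g^{1/2}\rho\,\rho_g^{1/2}}\big)^2$ of two qubits is~\cite{hubner}
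\begin{equation}\label{f}
f=\frac{1+\rbf\cdot\Rbf}{2}=1-\frac{|\rbf-\Rbf|^2}{4}.
\end{equation}
The Bures prior is the uniform distribution of $\rbf$ on the hemisphere $t>0$. For a completely unknown state it is
\begin{equation}\label{prior3}
d\rho=\frac4\pi\frac{r^2dr}{\sqrt{1-r^2}}\,dn,
\end{equation}
where $dn$ is the normalized invariant measure on the directions of $\vec r$. The mean of $r$ is $8/(3\pi)$. Let $z$ be the component of $\vec r$ along any fixed axis, and let $r_\perp$ be the distance to that axis. Since $d\rho\propto d^3r/t$, and $r_\perp dr_\perp=-t\,dt$ at fixed $z$, the pair $(t,z)$ is \emph{uniform} on the half disc $t>0$, $t^2+z^2<1$.

For equatorial states we put $\vec r=r\vec e_\theta$, with $\vec e_\theta=(\cos\theta,\sin\theta)$, and the prior is
\begin{equation}\label{prior2}
d\rho=\frac{r\,dr}{\sqrt{1-r^2}}\frac{d\theta}{2\pi}=dt\,\frac{d\theta}{2\pi},\qquad 0<t<1.
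\end{equation}

\section{Error and Optimal Guess}

A measurement $\{O(x)\}$ gives the outcome $x$ with probability $p(x|\vec r)=\tr[O(x)\rho^{\otimes N}]$. Sums over continuous outcomes are understood as integrals. We write $\Ex$ for the average over outcomes at a fixed state, $\langle\cdot\rangle$ for the average over all random quantities, and a bar for the posterior mean given $x$. The average fidelity is $F=\langle f\rangle$ and the error is $E=1-F$.

Given $x$, the guess $\Rbf$ has mean fidelity $(1+\bar\rbf\cdot\Rbf)/2$. By the Schwarz inequality the best guess is $\Rbf=\bar\rbf/|\bar\rbf|$, which is physical because $\bar t\ge0$. (If $\bar\rbf=0$, any guess will do.) For any measurement and any prior, the best fidelity is therefore
\begin{equation}\label{best}
F=\frac{1+\langle|\bar\rbf|\rangle}{2}=\frac12\Big(1+\sum_x|\Vbf(x)|\Big),\qquad
\Vbf(x)=\int d\rho\,\rbf\,p(x|\vec r).
\end{equation}
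This is the argument of~\cite{bbmr}. We shall use it through the total posterior variance
\begin{equation}
\nu=\overline{|\rbf-\bar\rbf|^2}=1-|\bar\rbf|^2.
\end{equation}
We have $2(1-|\bar\rbf|)=\nu+(1-|\bar\rbf|)^2$ and $0\le1-|\bar\rbf|\le\nu$. Hence the error of the optimal guess satisfies
\begin{equation}\label{sandwich}
\tfrac14\langle\nu\rangle\le E\le\tfrac14\langle\nu\rangle+\tfrac14\langle\nu^2\rangle .
\end{equation}
Recall that the posterior variance of a quantity is at most the posterior mean square error of any estimate of it, physical or not.

\section{Results}

We prove the following statements, which are the asymptotic results of~\cite{bbmr}. For the prior~\eqref{prior3}, the least error over all measurements and guesses is
\begin{equation}\label{collective}
E=\Big(\frac34+\frac4{3\pi}\Big)\frac1N+o(1/N).
\end{equation}
For the prior~\eqref{prior2}, the least error is $O(1/N)$. Suppose instead, still with the prior~\eqref{prior2}, that $N$ is even and that each of $\sigma_x$ and $\sigma_y$ is measured on half of the copies. Then plain tomography, maximum likelihood and the optimal guess have errors
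\begin{equation}\label{local}
E_{\rm T}\sim\frac{\xi_{\rm T}}{N^{1/4}},\qquad
E_{\rm ML}\sim\frac{\xi_{\rm ML}}{N^{3/4}},\qquad
E_{\rm O}\sim\frac{\xi_{\rm O}}{N^{3/4}},
\end{equation}
where $\sim$ means that the ratio tends to one. The constants are given in \eqref{constants} and~\eqref{xiO}, and $0<\xi_{\rm O}<\xi_{\rm ML}$.

\subsection{Collective measurements}

We start by showing that the measurement of~\cite{vidal} is optimal. Decompose the space of the $N$ qubits into orthogonal multiplets of the total spin $\vec J$. For $r<1$ we can write $\rho=\sqrt{\det\rho}\,e^{\vec\lambda\cdot\vec\sigma/2}$, so that
\begin{equation}\label{tensor}
\rho^{\otimes N}=(\det\rho)^{N/2}e^{\vec\lambda\cdot\vec J}.
\end{equation}
The four operators $\Obf=\int d\rho\,\rbf\,\rho^{\otimes N}$ thus preserve each multiplet. Under rotations the first is a scalar and the other three form a vector. By the Wigner--Eckart theorem, $\Obf=(c_j,c_j'\vec J)$ on a multiplet of spin $j$, with $c_j$ and $c_j'$ real. Let $\Lambda$ be the operator that equals $(c_j^2+j^2c_j'^2)^{1/2}$ on each such multiplet. The Schwarz inequality gives $\Rbf\cdot\Obf\le\Lambda$ for every unit vector $\Rbf$. Every scheme therefore obeys
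\begin{equation}
2F-1=\sum_x\tr[O(x)\,\Rbf(x)\cdot\Obf]\le\tr\Lambda .
\end{equation}
Now use on each multiplet the operators $(2j+1)|j,\vec m\rangle\langle j,\vec m|\,dm$, where $|j,\vec m\rangle$ has maximal spin along the unit vector $\vec m$ and $dm$ is the normalized invariant measure. They add up to the identity by Schur's lemma. They give $\Vbf=(2j+1)(c_j,jc_j'\vec m)$, so by~\eqref{best} the bound is attained.

Next we find the posterior for an outcome with labels $(j,\vec m)$. Put $z=\vec r\cdot\vec m$ and
\begin{equation}
\alpha=\langle\vec m|\rho|\vec m\rangle=\frac{1+z}2,\qquad
\beta=\frac{\det\rho}{\alpha},\qquad\text{so that}\quad t=2\sqrt{\alpha\beta}.
\end{equation}
These variables map the half disc onto the triangle $\alpha,\beta>0$, $\alpha+\beta<1$, with $dt\,dz=2\sqrt{\alpha/\beta}\,d\alpha\,d\beta$. The state $|j,\vec m\rangle$ transforms as $|\vec m\rangle^{\otimes2j}$. By~\eqref{tensor}, the likelihood is then proportional to the monomial
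\[
(\det\rho)^{N/2-j}\alpha^{2j}=\alpha^{N/2+j}\beta^{N/2-j}.
\]
(Likelihoods of this form also underlie Keyl's estimator~\cite{keyl}.) The posterior on the triangle is consequently the Dirichlet distribution
\begin{equation}\label{dirichlet}
\frac{\Gamma(A+B+1)}{\Gamma(A)\Gamma(B)}\,\alpha^{A-1}\beta^{B-1}d\alpha\,d\beta,\qquad
A=\frac{N+3}2+j,\quad B=\frac{N+1}2-j .
\end{equation}
Note that $\frac12\le B<A<N+3=A+B+1$. By symmetry $\bar\rbf=(\bar t,\bar z\vec m)$, and the normalization in~\eqref{dirichlet} gives
\begin{equation}
\bar z=\frac{2j}{N+3},\qquad
\bar t^{\,2}=\frac{4h(A)h(B)}{(N+3)^2},\qquad
h(a)=\frac{\Gamma(a+1/2)^2}{\Gamma(a)^2}.
\end{equation}
By Stirling's formula, $h(a)=a-\frac14+O(1/a)$ for $a\ge\frac12$. Hence
\[
(N+3)^2\nu=4A(B+1)-4h(A)h(B)=5A+B+O(A/B).
\]
Since $5A+B=(N+3)(3+2\bar z)-1$, we obtain, uniformly over the outcomes,
\begin{equation}\label{key}
(N+3)\,\nu=3+2\bar z+O(1/B).
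\end{equation}

This formula supplies its own average. It shows that $\nu=O(1/N)$ uniformly, and so
\[
\langle(r-\bar z)^2\rangle\le\langle|\vec r-\bar z\vec m|^2\rangle\le\langle\nu\rangle\to0 .
\]
Thus $\langle\bar z\rangle\to\langle r\rangle=8/(3\pi)$. As $r<1$ almost surely, it also follows that $B+1=(N+3)(1-\bar z)/2$ tends to infinity in probability. Because $1/B\le2$, we get $\langle1/B\rangle\to0$. Equations~\eqref{sandwich} and~\eqref{key} now give $4NE\to3+16/(3\pi)$, which is~\eqref{collective}.

For equatorial states a cruder scheme gives the order $1/N$. Let $k=\lfloor N/4\rfloor$. Measure $\sigma_x$ on $k$ copies and $\sigma_y$ on $k$ others. The sample means estimate $\vec r$ with mean square error at most $2/k$. On $k$ further pairs, measure the projector onto the singlet, which is the usual purity test~\cite{ekert} (see~\cite{zh} for more refined two-copy schemes). It succeeds with probability $t^2/4$, so its frequency $q$ satisfies
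\begin{equation}
\Ex(2\sqrt q-t)^2\le\frac{\Ex(4q-t^2)^2}{t^2}\le\frac4k .
\end{equation}
Hence $\langle\nu\rangle\le6/k$. Since $\nu\le1$, Eq.~\eqref{sandwich} gives $E\le3/k=O(1/N)$.

\subsection{Local measurements}

We now use the prior~\eqref{prior2}. Let $\vec X$ be the pair of sample means of $\sigma_x$ and $\sigma_y$, each taken over $N/2$ copies, and let $X=|\vec X|$. The likelihood depends on the data only through $\vec X$. Plain tomography guesses $\vec R=\vec X$ and discards the run if $X>1$. A discarded run contributes nothing to $F$. Maximum likelihood guesses a point $\vec R_{\rm ML}$ of the unit disc at which $p(\vec X|\cdot)$ is largest.

We first show that only the coordinate $t$ matters. Write $a_+=\max(a,0)$, and put $\tau=\sqrt{(1-X^2)_+}$ and $D=r^2-X^2$. Since $|D|\le3|\vec X-\vec r|$ and $|t^2-\tau^2|\le|D|$, we have
\begin{equation}\label{moments}
\Ex|\vec X-\vec r|^2\le\frac4N,\qquad
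\Ex D^2\le\frac{36}N,\qquad
(t-\tau)^2\le\min\Big(|D|,\frac{D^2}{t^2}\Big).
\end{equation}
The relative entropy of a coin of bias $a$ with respect to one of bias $b$ is at least $2(a-b)^2$ (Pinsker's inequality) and at most $(a-b)^2/[b(1-b)]$ (from $\ln x\le x-1$). For our two coins this reads
\begin{equation}\label{pinsker}
\frac N4|\vec X-\vec r|^2\le\ln\frac{p(\vec X|\vec X)}{p(\vec X|\vec r)}\le\frac N2\sum_{i=x,y}\frac{(X_i-r_i)^2}{1-r_i^2}.
\end{equation}
The right side has mean $2$, and the middle term can only decrease if $\vec r$ is replaced by $\vec R_{\rm ML}$. Hence $\Ex|\vec X-\vec R_{\rm ML}|^2\le8/N$.

On the square $[-1,1]^2$ the log-likelihood is concave, with its only maximum at $\vec X$. So $\vec R_{\rm ML}=\vec X$ if $X\le1$, and $\vec R_{\rm ML}$ lies on the unit circle otherwise. In both cases the first component of $\Rbf_{\rm ML}$ is $\tau$. From~\eqref{f} we get
\begin{equation}\label{redML}
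E_{\rm ML}=\tfrac14\langle(t-\tau)^2\rangle+O(1/N),\qquad
0\le E_{\rm T}-\Pr(X>1)\le E_{\rm ML}.
\end{equation}
For the optimal guess, write $\nu=\var(t|\vec X)+\nu'$, where $\nu'\le1$ is the posterior variance of $\vec r$. By~\eqref{moments} and Jensen's inequality, $\langle\nu'\rangle\le4/N$ and $\langle\var(t|\vec X)^2\rangle\le\langle(t-\tau)^4\rangle\le36/N$. Thus $\langle\nu^2\rangle=O(1/N)$, and~\eqref{sandwich} becomes
\begin{equation}\label{redO}
E_{\rm O}=\tfrac14\langle\var(t|\vec X)\rangle+O(1/N).
\end{equation}

Following the scaling argument of~\cite{separable}, we magnify the edge of the disc:
\begin{equation}
u=N^{1/4}t,\qquad Y=\sqrt N(1-X^2)=u^2+\sqrt N D,\qquad
\Delta=u-\sqrt{Y_+}=N^{1/4}(t-\tau).
\end{equation}
We use the de Moivre--Laplace theorem in the following form~\cite{feller}. Let $S$ be binomial with $n$ trials and success probability $q_n\to q\in(0,1)$. Then $(S-nq_n)/\sqrt n$ tends in law to a centered Gaussian of variance $q(1-q)$. Moreover, if the integers $k_n$ satisfy $(k_n-nq_n)/\sqrt n\to w$, then $\sqrt n\Pr(S=k_n)$ tends to the density of that Gaussian at $w$.

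Fix $u>0$ and $\theta$, with $\sin2\theta\ne0$. Then $\sqrt N(\vec X-\vec r)$ tends in law to a centered Gaussian vector whose components are independent, with variances $2\sin^2\theta$ and $2\cos^2\theta$. Call its density $G_\theta$. Since $D=-(\vec X+\vec r)\cdot(\vec X-\vec r)$ and $\vec X+\vec r\to2\vec e_\theta$ in probability,
\begin{equation}\label{model}
Y\to u^2+sZ\quad\text{in law},\qquad s=2|\sin2\theta|,
\end{equation}
where $Z$ is a standard Gaussian variable.

By~\eqref{moments}, $\Ex\Delta^4\le36$, so $\Ex\Delta^2$ converges to its value in the model~\eqref{model}. Again by~\eqref{moments}, for all $N$ and $\theta$,
\[
\Ex\Delta^2\le\min(6,36/u^2),\qquad \Pr(Y<0\,|\,u,\theta)\le\min(1,36/u^4).
\]
Both bounds are integrable over $u>0$. As $d\rho=N^{-1/4}du\,d\theta/2\pi$, dominated convergence yields
\begin{align}
N^{1/4}\Pr(X>1)&\to\Big\langle\int_0^\infty du\,\mathbf 1[u^2+sZ<0]\Big\rangle=\frac12\langle|sZ|^{1/2}\rangle,\label{limT}\\
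N^{3/4}\langle(t-\tau)^2\rangle&\to\Big\langle\int_0^\infty du\,\Big(u-\sqrt{(u^2+sZ)_+}\Big)^2\Big\rangle=\frac23\langle|sZ|^{3/2}\rangle,\label{limML}
\end{align}
where $\theta$ is uniform and independent of $Z$. To check the last integral, scale $sZ$ to $\pm1$. For the plus sign, $u=\sinh w$ gives $\int_0^\infty e^{-2w}\cosh w\,dw=\frac23$. For the minus sign, $u<1$ contributes $\frac13$, and $u=\cosh w$ gives $\int_0^\infty e^{-2w}\sinh w\,dw=\frac13$.

Insert the standard moments
\begin{equation}\label{smoments}
\langle s^a\rangle=\frac{2^a\,\Gamma(\frac{a+1}2)}{\sqrt\pi\,\Gamma(1+\frac a2)},\qquad
\langle|Z|^a\rangle=\frac{2^{a/2}\,\Gamma(\frac{a+1}2)}{\sqrt\pi},
\end{equation}
and use $\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$. With~\eqref{redML}, this proves the first two laws in~\eqref{local}, with
\begin{equation}\label{constants}
\xi_{\rm T}=\frac{2^{11/4}\pi}{\Gamma(1/4)^3}\simeq0.4434,\qquad
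\xi_{\rm ML}=\frac{\Gamma(1/4)^3}{2^{5/4}\,9\pi^2}\simeq0.2256 .
\end{equation}

For the optimal guess we must show that the posterior of $u$, given all the data, tends to that of the model~\eqref{model}. We therefore fix the data rather than the state. Surround each possible value of $\vec X$ by a square cell of side $4/N$ centered on it. Let $\vec X(y,\phi)$ be the value whose cell contains the point $(1-y/\sqrt N)^{1/2}\vec e_\phi$. The area element is $dy\,d\phi/(2\sqrt N)$, so a sum over outcomes equals $(N^{3/2}/32)\int dy\,d\phi$. Put $\theta=\phi+v/\sqrt N$, so that $d\rho=N^{-3/4}du\,dv/2\pi$, and define
\begin{equation}
\mu_k(y,\phi)=\frac N{32}\int_0^{N^{1/4}}\!du\int_{-\pi\sqrt N}^{\pi\sqrt N}\!dv\;u^k\,p(\vec X(y,\phi)|\vec r),\qquad k=0,1,2 .
\end{equation}
We then have the exact identities
\begin{align}
N^{3/4}\langle\var(t|\vec X)\rangle&=\int\frac{dy\,d\phi}{2\pi}\,P_N,& P_N&=\mu_2-\mu_1^2/\mu_0,\label{PN}\\
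N^{3/4}\langle(t-\tau)^2\rangle&=\int\frac{dy\,d\phi}{2\pi}\,Q_N,& Q_N&=\mu_2-2\sqrt{Y_+}\,\mu_1+Y_+\mu_0,\label{QN}
\end{align}
where $P_N=Q_N=0$ if $(y,\phi)$ corresponds to no cell. Note that $0\le P_N\le Q_N$.

Fix $y$ and $\phi$, with $\sin2\phi\ne0$, and now let $s=2|\sin2\phi|$. Then $Y\to y$, and for fixed $u$ and $v$,
\[
\sqrt N(\vec X-\vec r)\to\vec w=\tfrac12(u^2-y)\,\vec e_\phi-v\,\vec e_{\phi+\pi/2},\qquad
\frac N{32}\,p(\vec X|\vec r)\to\frac12G_\phi(\vec w).
\]
The second limit is the local form of the de Moivre--Laplace theorem, which also shows that $Np(\vec X|\vec X)$ stays bounded. Furthermore $\sqrt N|\vec X-\vec e_\phi|$ stays bounded, while
\[
\sqrt N|\vec r-\vec e_\phi|\ge\max(u^2/2,|v|/\pi),
\]
because $|\vec r-\vec e_\phi|$ is at least $1-r\ge t^2/2$ and at least $|\theta-\phi|/\pi$. The first inequality in~\eqref{pinsker} thus gives $Np(\vec X|\vec r)\le Ce^{-c(u^4+v^2)}$, with $C,c>0$ independent of $N$, $u$ and $v$. We may therefore take the limit inside $\mu_k$. The integral over $v$ produces a marginal of $G_\phi$, and
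\begin{equation}\label{Mk}
\mu_k\to M_k=\int_0^\infty du\,u^k\,\frac{e^{-(y-u^2)^2/2s^2}}{\sqrt{2\pi}\,s}.
\end{equation}

So $P_N\to P=M_2-M_1^2/M_0$ and $Q_N\to Q=M_2-2\sqrt{y_+}M_1+y_+M_0$ almost everywhere. No new estimate is needed to integrate these limits. By Fubini's theorem, $\int Q\,dy\,d\phi/2\pi$ is the right side of~\eqref{limML}. Hence~\eqref{QN} tells us that $\int Q_N\to\int Q<\infty$. Fatou's lemma, applied to $P_N$ and to $Q_N-P_N$, then gives $\int P_N\to\int P$ (this step is Pratt's lemma~\cite{pratt}).

Rescaling $u$ by $\sqrt s$ and $y$ by $s$ shows that $\int P\,dy$ is proportional to $s^{3/2}$. From \eqref{redO}, \eqref{smoments} and~\eqref{PN} we obtain the last law in~\eqref{local}, with
\begin{equation}\label{xiO}
\xi_{\rm O}=\frac{\Gamma(1/4)^2}{6\pi^{3/2}}\int_{-\infty}^\infty dy\,\Big(M_2-\frac{M_1^2}{M_0}\Big)_{s=1}.
\end{equation}
We have $P>0$ everywhere and $Q-P=M_1^2/M_0>0$ for $y<0$, so $0<\xi_{\rm O}<\xi_{\rm ML}$. In the appendix we check that~\eqref{xiO} is the constant of~\cite{bbmr}, evaluated numerically there as $\xi_{\rm O}\simeq0.1708$.

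\section{Conclusions}

We have derived the collective and local error laws of~\cite{bbmr}, with their constants, from two posterior distributions. The collective one is exactly Dirichlet, and its variance~\eqref{key} is of order $1/N$ for every outcome. The local one is asymptotically that of $u$ given $u^2+sZ$. The gap between them comes from the coordinate $t$. A singlet test measures $t^2$ with a noise that vanishes with $t$, whereas the noise of fixed local measurements does not. The exponent $1/4$ of plain tomography is that of the fraction of discarded runs: on the retained runs it agrees with maximum likelihood.

We have not rederived the later extensions to other priors, or the sharp collective constant for equatorial states~\cite{full}. Our local results concern fixed measurements. The conjecture of~\cite{bbmr} that adaptive local schemes cannot improve on $N^{-3/4}$ was disproved in~\cite{separable} (see also~\cite{mahler}).

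\appendix*
\section{}

Here we write~\eqref{xiO} in the form given in~\cite{bbmr}. Set $s=1$, $y=\pm2\sqrt x$ and $\varepsilon={\rm erfc}\sqrt{2x}$. The substitution $w=u^2$ in~\eqref{Mk} gives
\[
M_1=\tfrac14\,{\rm erfc}(-y/\sqrt2),\qquad M_0=2^{-3/2}e^{-x}\,U(0,-y),
\]
where $U(0,z)=\pi^{-1/2}e^{-z^2/4}\int_0^\infty w^{-1/2}e^{-w^2/2-zw}dw$ is a parabolic cylinder function. For $z>0$ one has $U(0,\mp z)=\frac12\sqrt{\pi z}\,(I_{-1/4}\pm I_{1/4})(z^2/4)$~\cite{dlmf}. In terms of $L_\pm=\frac\pi2[I_{-1/4}(x)\pm I_{1/4}(x)]$ this means
\[
M_0=\frac{x^{1/4}e^{-x}L_\pm}{2\sqrt\pi},\qquad
L_+=-{\rm Im}\,K_{1/4}(e^{i\pi}x),\qquad L_-=\frac{K_{1/4}(x)}{\sqrt2}.
\]
Since $|dy|=dx/\sqrt x$, we find
\[
\frac{M_1^2}{M_0}\,|dy|=\frac{\sqrt\pi}8\,\frac{e^x\,dx}{x^{3/4}}\times
\begin{cases}(2-\varepsilon)^2/L_+,&y>0,\\ \varepsilon^2/L_-,&y<0.\end{cases}
\]
For the remaining term, Fubini's theorem gives, as $T\to\infty$,
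\[
\int_{-\infty}^T M_2\,dy=\tfrac13\big\langle(T-Z)_+^{3/2}\big\rangle=\tfrac13T^{3/2}+o(1)
=\int_0^{T^2/4}\frac{dx}{\sqrt2\,x^{1/4}}+o(1).
\]
Subtracting, and using $(2-\varepsilon)^2=4-\varepsilon(4-\varepsilon)$, we arrive at
\[
\xi_{\rm O}=\frac{\Gamma(1/4)^2}{48\pi}\,(4b_1+b_2-\sqrt2\,b_3),
\]
with
\[
b_1=\int_0^\infty\!dx\Big(\frac{\sqrt{2/\pi}}{x^{1/4}}-\frac{e^x}{x^{3/4}L_+}\Big),\qquad
b_2=\int_0^\infty\!dx\,\frac{e^x\varepsilon(4-\varepsilon)}{x^{3/4}L_+},\qquad
b_3=\int_0^\infty\!dx\,\frac{e^x\varepsilon^2}{x^{3/4}K_{1/4}(x)} .
\]
These are the three integrals in the appendix of~\cite{bbmr}.

\end{document}
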